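# Testing Decision Trees Is Hard Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study testers that must accept every function $f:\mathbb F_2^n\to\mathbb F_2$ computed by a decision tree of depth $k$, but need only reject functions that are far from all trees of depth $gk$. We show that they require $2^{\Omega((\log k/\log g)^2)}$ queries when $4\le g\le k^{c}$ and $n\ge k^C$, for absolute constants $c,C>0$. Thus every constant approximation factor requires $k^{\Omega(\log k)}$ queries, and no tester with $\mathrm{poly}(k,\log n)$ queries achieves a factor $2^{o(\sqrt{\log k})}$. For factors $1+\delta$ with $k^{-c}\le\delta\le c$, the bound rises to $k^{\Omega((\log k)/\delta)}$.

The bounds are unconditional. They hold under the uniform distribution, for adaptive testers with two-sided error, and for quantum testers. They also apply to distinguishing trees of size $s=2^k$ from functions far from size $s^g$.

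## 1 Introduction

Can a few queries reveal, even roughly, how deep a decision tree for a function must be? A *decision tree* computes a function $\mathbb F_2^n\to\mathbb F_2$ by adaptively reading coordinates of its input. Its *depth* is the largest number of coordinates read, and its *size* is its number of leaves. A function is *$\epsilon$-far* from a set of trees if each of them errs on at least an $\epsilon$ fraction of the inputs.

A *$(k,g,\epsilon)$-tester* is a randomized algorithm with query access to $f$ that does both of the following with probability at least $\frac23$:

- it accepts when $f$ has a tree of depth at most $k$;
- it rejects when $f$ is $\epsilon$-far from all trees of size at most $2^{gk}$.

A tree of depth $d$ has size at most $2^d$. Lower bounds for these testers therefore apply both to "depth $k$ versus far from depth $gk$" and to "size $2^k$ versus far from size $2^{gk}$".

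**Previous work.** Kearns and Ron [16] introduced decision tree testing with a relaxed rejection condition. For the exact problem, Diakonikolas et al. [13] gave a tester for size $s$ with $\mathrm{poly}(s/\epsilon)$ queries. Later work reduced this to $\tilde O(s/\epsilon)$ [11, 9].

Lower bounds have come from linear functions. Blais and Kane [6] showed that $k-o(k)$ queries are needed to tell sums of $k$ variables from sums of $k+2$ variables, and deduced the same bound for testing depth $k$. Blais, Brody, and Matulef [5] independently obtained $\Omega(k)$, and a theorem of Sağlam [21] gives $\Omega(k\log k)$. Linear functions say nothing about approximation within a factor of 2, since $O(1)$ random queries of density $\frac1{2k}$ separate sums of $k$ variables from sums of at least $2k$.

Approximation can in fact save exponentially many queries. For constant $\epsilon$, Blanc, Lange, and Tan [7] gave a $(k,O(k^2),\epsilon)$-tester with only $\mathrm{poly}(k)\log n$ queries; see also [10]. In terms of size, it separates $s$ from $s^{O(\log^2 s)}$. They asked how far this gap can be narrowed, and also pointed out the exponential gap between the bounds for the exact problem. The hardness results of Koch, Strassle, and Tan [17, 18] concern running time, rest on complexity assumptions, and use non-uniform distributions.

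**Our results.** We show that testers with $\mathrm{poly}(k,\log n)$ queries must lose more than any polylogarithmic factor in the depth. Logarithms are in base 2. In both theorems, $c$ and $C$ are positive absolute constants, $k\ge C$, and $n\ge k^C$.

**Theorem 1.** *Fix $4\le g\le k^c$. Every $(k,g,\frac12-\frac1g)$-tester makes at least $2^{c(\log k/\log g)^2}$ queries.*

The bound is superpolynomial in $k$ whenever $g=2^{o(\sqrt{\log k})}$. For factors close to 1 we obtain more.

**Theorem 2.** *Fix $k^{-c}\le\delta\le c$. Every $(k,1+\delta,\frac12-\frac1k)$-tester makes at least $2^{c(\log k)^2/\delta}$ queries.*

We do not prove matching upper bounds. In particular, we leave open whether polynomially many queries can achieve a factor $k^{o(1)}$.

**Implications.** The following corollaries are proved in Appendix B. The first restates the theorems for size and for exact testing.

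**Corollary 1.** *Fix $0<\epsilon<\frac12$ and $g\ge1$. Let $n$ be at least a suitable polynomial in $\log s$ or in $k$, respectively.*

1. *Distinguishing trees of size $s$ from functions $\epsilon$-far from size $s^g$ requires $(\log s)^{\Omega(\log\log s)}$ queries.*
2. *$\epsilon$-testing depth $k$ requires $2^{k^{\Omega(1)}}$ queries.*

The tester of [7] comes from an algorithm that gives query access to a tree close to $f$. Define a *$(k,g)$-reconstructor* to be a randomized algorithm that receives $x$, queries $f$, and returns a bit, subject to two conditions. For every $f$ and every setting of its coins, its answer as a function of $x$ has a tree of size at most $2^{gk}$. When $f$ has depth at most $k$, the answer equals $f(x)$ with probability at least $\frac45$ over the coins and a uniform $x$.

**Corollary 2.** *Under the hypotheses of Theorem 1, every $(k,g)$-reconstructor makes at least $2^{c(\log k/\log g)^2}-1$ queries per answer in the worst case.*

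A linear function can be learned with one quantum query. Our functions remain hard in that model.

**Corollary 3.** *Theorems 1 and 2 hold for quantum testers, with the bounds divided by 2.*

**Our techniques.** A *pointer function* has its variables divided into *control* and *data* variables. It has the form $f(x)=x_{\pi(x)}$, where $\pi(x)$ names a data variable and depends only on the control variables. A tree *finds the output* on $x$ if it reads $x_{\pi(x)}$.

Two distributions over functions are *$q$-equivalent* if, for every set $X$ of at most $q$ inputs, the vector $f(X)$ has the same law under both. Both theorems follow from one lemma.

**Lemma 1.** *There are constants $0<a<1<A$ such that the following holds for all integers $k\ge A$ and $1\le\ell\le k^a$. There are distributions $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ over pointer functions on a common set of at most $k^A$ variables such that:*

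1. *every function in the support of $\mathcal D_{\rm yes}$ has a tree of depth at most $k$;*
2. *for every function in the support of $\mathcal D_{\rm no}$, every tree of depth at most $(1+\frac a\ell)k$ finds the output on at most a $k^{-2}$ fraction of the inputs;*
3. *the two distributions are $2^{a\ell(\log k)^2}$-equivalent.*

A tree that evaluates one of these functions is made to play a game against chance. It makes each move by choosing which variables to read, and only then learns a random address. At the end, its moves must satisfy a system of equations determined by the addresses. Under $\mathcal D_{\rm yes}$, some strategy always succeeds. Under $\mathcal D_{\rm no}$, solutions still exist, but a tree cannot commit to one in time and must pay for new moves. Secret sharing hides which case holds.

Several ingredients come from earlier work.

- The hiding uses Shamir's scheme [22] recursively, as in [4, 19].
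- Encoding the moves of a game and checking them with a PCP goes back to Condon, Feigenbaum, Lund, and Shor [12].
- Vertex cover was used for the computational hardness of decision trees in [18], and amplification by self-composition in [23]. Gap reductions were used for query lower bounds in [8].
- Our edge gadget is Ambainis's four-bit function [1]. It is a quadratic polynomial that becomes linear once half of its variables are known. A similar linearization underlies the $(\frac n2+1)$-query algorithm of Blais and Kane [6].

## 2 Preliminaries

Inputs to trees are always uniformly distributed, and no tree reads a variable twice on a path.

**Pointer functions.** We use two elementary observations.

**Fact 3.** *Let $T$ be a tree of size $S$.*

1. *If $T$ finds the output of a pointer function $f$ with probability $\eta$, then $T$ disagrees with $f$ on at least a $\frac{1-\eta}2$ fraction of the inputs.*
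2. *$T$ reads at most $\log S$ variables in expectation, and reads more than $d$ variables with probability at most $S2^{-d}$.*

For (1), flipping an unread output bit changes $f$ but not the run of $T$. For (2), the expected depth is the entropy of the leaf reached, and a leaf of depth greater than $d$ has probability less than $2^{-d}$.

A pointer function has *price at least $p$* if every tree $T$ satisfies
$$\mathbf E[\text{number of variables read by }T]\ \ge\ p\cdot\Pr[T\text{ finds the output}].$$

Let $f,f_1,\dots,f_n$ be pointer functions, with the $f_i$ on disjoint blocks of variables. Then $F=f(f_1,\dots,f_n)$ is a pointer function. Its data variables are the data variables of those $f_i$ for which $i$ is a data variable of $f$.

**Lemma 2.** *If $f$ has price at least $p$ and every $f_i$ has price at least $p'$, then $F$ has price at least $pp'$.*

*Proof.* Fix a tree $T$, and let $Z$ count the blocks in which it finds the output. Fixing all blocks but the $i$th turns $T$ into a tree on block $i$. Averaging and summing over $i$ shows that $T$ reads at least $p'\,\mathbf E[Z]$ variables in expectation.

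Now expose, in every block, the control variables and all data variables except the output bit. The output bits remain independent and uniform, and $T$ becomes a tree on these $n$ bits. This tree reads $Z$ variables, and it finds the output of $f$ exactly when $T$ finds the output of $F$. Hence $\mathbf E[Z]\ge p\Pr[T\text{ finds the output of }F]$. $\square$

**Property testing.** Equivalent distributions cannot be told apart, and equivalence survives composition.

**Lemma 3.** *Let $\mathcal D$ and $\mathcal D'$ be $q$-equivalent.*

1. *Every adaptive algorithm with at most $q$ queries has the same acceptance probability under both.*
2. *Let $\mathcal E$ and $\mathcal E'$ also be $q$-equivalent. The law of $f(f_1,\dots,f_n)$ for independent $f\sim\mathcal D$, $f_i\sim\mathcal E$ is $q$-equivalent to its law for independent $f\sim\mathcal D'$, $f_i\sim\mathcal E'$.*

*Proof.* For (1), fix the coins. Each transcript is then an event that specifies the function on a fixed set of at most $q$ inputs. For (2), fix at most $q$ inputs. The values of the $f_i$ on them have the same joint law in both cases. Given those values, $f$ is evaluated on a fixed set of at most $q$ points. $\square$

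**Vertex covers.** We write $\mathrm{dist}$ for unnormalized Hamming distance. Graphs may have parallel edges but no loops.

**Lemma 4.** *There are constants $\Delta,B\ge1$ and $\rho>0$ with the following property. Let $W\subseteq\mathbb F_2^r$ be a nonempty affine subspace, where $r\ge2$, and let $N\ge r^B$ be a multiple of $r$. Obtain $W^+\subseteq\mathbb F_2^N$ by repeating each coordinate $N/r$ times.*

*There is a graph $G_W$ on $11N$ vertices, of maximum degree at most $\Delta$, with $N$ disjoint special edges $\{u_{e,0},u_{e,1}\}$, $e\in[N]$. For $w\in\mathbb F_2^N$ and $V(w)=\{u_{e,w_e}:e\in[N]\}$, it satisfies:*

1. *if $w\in W^+$, some vertex cover of size $6N$ contains $V(w)$;*
2. *every vertex cover containing $V(w)$ has size at least $6N+\rho\,\mathrm{dist}(w,W^+)$.*

Appendix A derives this from PCPs of proximity by standard reductions.

## 3 Proof of the Lower Bounds

Unused variables may be added to any of our functions. Fixing them turns a tree on the larger set of variables into one on the original set, so all the bounds below are preserved.

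*Proof (of Theorem 1).* Let $h$ be the least integer with $(1+\frac a4)^h\ge g^2$, and let $k_0=\lfloor k^{1/h}\rfloor$. Then $h=O(\log g)$. Since $g\le k^c$, choosing $c$ small makes $k_0$ larger than any prescribed constant. Apply Lemma 1 with depth $k_0$ and $\ell=1$.

Fix $f$ in the support of $\mathcal D_{\rm no}$, and let $T$ be a tree that reads $\mu$ variables in expectation. If $T$ reads anything, then $\mu\ge1$. Truncate $T$ at depth $(1+a)k_0$ and use Markov's inequality to get
$$\Pr[T\text{ finds the output}]\le\frac{\mu}{(1+a)k_0}+\frac{\mu}{k_0^2}\le\frac{\mu}{(1+\frac a4)(k_0+1)}.$$
So $f$ has price at least $(1+\frac a4)(k_0+1)$.

Compose $h$ levels of independent functions, drawn either all from $\mathcal D_{\rm yes}$ or all from $\mathcal D_{\rm no}$. The result has at most $k_0^{Ah}\le k^A$ variables. In the first case, it has a tree of depth at most $k_0^h\le k$.

In the second case, Lemma 2 gives a price of at least $(1+\frac a4)^h(k_0+1)^h\ge g^2k$. By Fact 3, a tree of size at most $2^{gk}$ finds the output with probability at most $1/g$. The function is therefore $(\frac12-\frac1g)$-far from all such trees.

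By Lemma 3(2), the composed distributions are $2^{a(\log k_0)^2}$-equivalent. Since $\log k_0=\Omega(\log k/\log g)$, Lemma 3(1) completes the proof. $\square$

*Proof (of Theorem 2).* Take $c\le a/2$ and apply Lemma 1 with $\ell=\lfloor\frac a{2\delta}\rfloor$. Then $\frac a{4\delta}\le\ell\le k^a$ and $\frac a\ell\ge2\delta$.

A tree of size at most $2^{(1+\delta)k}$ reads more than $(1+2\delta)k$ variables with probability at most $2^{-\delta k}$. For a function in the support of $\mathcal D_{\rm no}$, it therefore finds the output with probability at most $k^{-2}+2^{-\delta k}\le 2/k$. Fact 3(1) and Lemma 3(1) give the theorem. $\square$

## 4 The Hard Functions

Here and in Section 5, $k$ is sufficiently large and all implied constants are absolute.

**The game.** For a small constant $a_0>0$, set
$$m=\lfloor a_0\log k\rfloor,\qquad t=2^m,\qquad L=2m\ell,\qquad p=\lceil5\log k\rceil.$$
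We will take $a\le a_0/2$, so that $\ell\le t$ and $L\le t^2$.

Divide the *rounds* $1,\dots,L$ into $2m$ groups of $\ell$ rounds. A *chain* is a union of $m$ groups. The set $\Gamma$ of chains has size at most $t^2$.

Let $\mathbb K$ be the field with $2^t$ elements. An *address* is a string in $\mathbb F_2^p$. Since $p<t$, we can identify the addresses with distinct nonzero elements of $\mathbb K$. Let $\mathcal P$ be the space of polynomials over $\mathbb K$ with degree at most $t$ and constant term zero.

A *move* in round $i$ is a tuple $z_i=(z_{i,\gamma})_{\gamma\in\Gamma}\in\mathcal P^\Gamma$. A *target* is a function $\theta$ that assigns a vector $\theta(\alpha)\in\mathbb K^\Gamma$ to every sequence of addresses $\alpha=(\alpha_1,\dots,\alpha_L)$. The moves $z_1,\dots,z_L$ *win at $\alpha$* if
$$\sum_{i\in\gamma}z_{i,\gamma}(\alpha_i)=\theta_\gamma(\alpha)\qquad\text{for every }\gamma\in\Gamma.\tag{1}$$
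Winning moves always exist, because addresses are nonzero and different chains use different polynomials.

For $\sigma\in\{0,1\}$, draw a random target as follows. For every round $i$, chain $\gamma$, and prefix $\alpha_{<i}$, choose an independent uniform polynomial $P_{i,\gamma}^{\alpha_{<i}}\in\mathcal P$. Then set
$$\theta_\gamma(\alpha)=\sigma+\sum_{i\in\gamma}P_{i,\gamma}^{\alpha_{<i}}(\alpha_i).\tag{2}$$

**The graphs.** A move consists of at most $t^4$ bits. Encode moves with an $\mathbb F_2$-linear code of length $O(t^4)$ and relative distance at least $\frac14$, which exists by the Gilbert–Varshamov bound. Concatenating the encodings of $L$ moves gives a word of length $r=O(t^6)$. The words that come from solutions of (1) form a nonempty affine subspace $W\subseteq\mathbb F_2^r$.

Choose $a_0$ small enough that $t^6$ and $r^B$ are at most $k^{1/4}$. Put $\lambda=11(2^\Delta-1)+6$, and let $N$ be the largest multiple of $r$ with $\lambda N+Lp+1\le k$. Then
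$$\lambda N\ge k-O(k^{1/4}\log k).\tag{3}$$

Let $G(\alpha)=G_W$ be the graph from Lemma 4, chosen by a fixed rule. It depends only on $\alpha$ and $\theta(\alpha)$. We use the same vertex set and the same special edges for all these graphs. Let $I_i$ be the set of $N/L$ special edges that correspond to the $i$th move.

**The tests.** Give each vertex $u$ one variable $x_{u,\omega}$, called a *cell*, for each $\omega\in\{0,1\}^\Delta$. Each *port* $j\in[\Delta]$ divides the cells of $u$ into two *halves* according to $\omega_j$. Write
$$H_{u,j,\beta}=\sum_{\omega:\,\omega_j=\beta}x_{u,\omega},\qquad S_u=\sum_\omega x_{u,\omega}=H_{u,j,0}+H_{u,j,1}.$$

Assign distinct ports to the edges at each vertex by a fixed rule, with special edges using port 1 at both ends. An edge that joins port $j$ of $u$ to port $j'$ of $v$ defines the *test*
$$S_uS_v+H_{u,j,0}+H_{v,j',0}\ =\ H_{u,j,0}+H_{v,j',S_u}.\tag{4}$$
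An unused port $j$ of $u$ defines the test $H_{u,j,0}$, whose only endpoint is $u$. Every vertex thus lies in exactly $\Delta$ tests.

The left side of (4) is symmetric in the two endpoints. So a tree can evaluate an edge test by reading all cells of either endpoint and then one half of the other.

**The functions.** For $i\le L$, let the *key* $\kappa_i$ list the values of the tests of the edges in $I_i$. Pad all keys with zeros to length $J=11\Delta N$. Fix a coloring $\chi:\mathbb F_2^J\to[R]$ in which distinct strings at distance at most $40\Delta$ have different colors. Greedy coloring gives $R\le(J+1)^{40\Delta}$.

Besides the cells, the input contains tables $Y_1,\dots,Y_{L+1}$, each indexed by $\mathbb F_2^p\times[R]$. An entry of one of the first $L$ tables has $p$ bits, and an entry of the last table has one bit. Let $\alpha_0$ be the all-zero string, and define
$$\alpha_i=Y_i[\alpha_{i-1},\chi(\kappa_i)]\qquad(1\le i\le L).$$
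Let $\kappa_{L+1}$ list the values of all tests of $G(\alpha)$, and set
$$f_\theta=Y_{L+1}[\alpha_L,\chi(\kappa_{L+1})].$$
We call the $L+1$ entries used here the *true entries*.

This is a pointer function on $k^{O(1)}$ variables, whose data variables are the entries of $Y_{L+1}$. Let $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ be the laws of $f_\theta$ under (2) with $\sigma=0$ and $\sigma=1$, respectively.

## 5 Proof of Lemma 1

*Proof (of part 1).* Let $\sigma=0$. In round $i$ the tree knows $\alpha_{<i}$, and it plays $z_{i,\gamma}=P_{i,\gamma}^{\alpha_{<i}}$. The repeated encoding of this move specifies a bit $w_e$ for each $e\in I_i$. The tree reads all cells of $u_{e,w_e}$, and then the half of the other endpoint required by (4). It now knows $\kappa_i$, and it reads $\alpha_i$.

By (2) these moves win, so $w\in W^+$. Take a vertex cover of $G(\alpha)$ of size $6N$ that contains $V(w)$, and read all cells of its vertices. By (4), every other vertex needs only one half at each port, including any half already read at port 1. The union of these $\Delta$ halves misses one cell.

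The tree thus learns $\kappa_{L+1}$ after reading $11N(2^\Delta-1)+6N=\lambda N$ cells. It then reads the output bit, for a total depth of $\lambda N+Lp+1\le k$. $\square$

*Proof (of part 3).* The addresses determined by an input do not depend on $\theta$, and the value of $f_\theta$ on that input depends on $\theta$ only through $\theta(\alpha)$. It suffices to show that, for every set $X$ of fewer than $(t+1)^{m\ell}$ address sequences, the law of $\theta$ on $X$ does not depend on $\sigma$.

Fix a chain $\gamma$. We will find polynomials $Q_i^{\alpha_{<i}}\in\mathcal P$ such that
$$\sum_{i\in\gamma}Q_i^{\alpha_{<i}}(\alpha_i)=1\qquad\text{for all }\alpha\in X.\tag{5}$$
Adding them to the polynomials in (2) preserves the uniform distribution and exchanges the two values of $\sigma$ on $X$. Doing so for each chain proves the assertion.

We obtain (5) from the following statement, proved by downward induction on $i$. Suppose that the sequences in $X'$ share their first $i$ addresses and that $|X'|<(t+1)^j$, where $j$ counts the rounds of $\gamma$ after round $i$. Then, for any $\xi\in\mathbb K$, the polynomials for those $j$ rounds can be chosen so that their values sum to $\xi$ throughout $X'$.

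If $j=0$, then $X'$ is empty. Otherwise, partition $X'$ according to $\alpha_{i+1}$. Different parts use different polynomials after round $i+1$, so those can be chosen separately.

- If $i+1\notin\gamma$, apply the induction hypothesis to each part.
- If $i+1\in\gamma$, at most $t$ parts have size at least $(t+1)^{j-1}$. By interpolation, some $Q\in\mathcal P$ takes the value $\xi$ at the addresses of these parts. Use $Q$ in round $i+1$. In the large parts, set all later polynomials to zero. In each other part, apply the induction hypothesis with $\xi+Q(\alpha_{i+1})$.

Taking $i=0$ and $\xi=1$ gives (5). Finally, $(t+1)^{m\ell}>2^{m^2\ell}\ge2^{a\ell(\log k)^2}$ when $a\le a_0^2/4$. $\square$

For part 2, call a test *settled* on a subcube if it is constant there. A test is settled at a node of a tree if it is settled on the subcube of inputs that reach the node.

**Lemma 5.** *If an edge test is settled at a node, then all cells of one of its endpoints have been read. If all $\Delta$ tests at a vertex are settled, then at most one of its cells is unread.*

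*Proof.* An edge test has the form $(y_0+y_1)(y_0'+y_1')+y_0+y_0'$ in four half sums. These involve disjoint sets of cells, and each is free unless its half has been completely read. If each endpoint had a free half sum, the product of those two sums would survive in the restricted polynomial. So one endpoint has been completely read, and by (4) so has one half of the other.

A settled test at an unused port also requires a completely read half. If a vertex has such a half at every port, then every coordinate of the index of an unread cell is determined. $\square$

**Lemma 6.** *Suppose that at least $\sqrt k$ of the tests listed in a key $\kappa$ are unsettled on a subcube of the cells. For every color $y$, a uniform point of the subcube satisfies $\chi(\kappa)=y$ with probability $O(k^{-5})$.*

*Proof.* Greedily select $j\ge\sqrt k/(2\Delta)$ unsettled tests with disjoint sets of endpoints. Let $X$ be the set of points of the subcube whose key has color $y$.

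For $x\in X$ and a set $E$ of ten selected tests, form a point $x^E$ of the subcube by changing cells of their endpoints so that all ten tests change value. The other selected tests keep their values, and at most $20\Delta$ coordinates of the key change.

Suppose that $x^E=\tilde x^{\tilde E}$ with $x,\tilde x\in X$ and $E\ne\tilde E$. The keys of $x$ and $\tilde x$ then differ on $E\triangle\tilde E$ and are at distance at most $40\Delta$. This contradicts the choice of $\chi$.

So the maps $x\mapsto x^E$ have disjoint images. Each is $O(1)$-to-one, since it changes only the cells of at most 20 fixed vertices. The density of $X$ is therefore $O\big(1/\binom j{10}\big)=O(k^{-5})$. $\square$

*Proof (of part 2).* Fix any polynomials in (2), with $\sigma=1$, and a tree $T$ of depth at most $2k$. Let $\tau_i$ be the first time at which $T$ reads a bit of the true entry of $Y_i$, or $\infty$ if it never does. The tree finds the output exactly when $\tau_{L+1}<\infty$.

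When $i\le L$ and $\tau_i<\infty$, we extract a move from the cells read before time $\tau_i$. If the test of $e\in I_i$ is settled at that time, let $w_e$ be the least $\beta$ for which $u_{e,\beta}$ has been completely read. Otherwise let $w_e=0$. Let $\hat z_i$ be a move whose repeated encoding is nearest to $(w_e)_{e\in I_i}$, with ties broken by a fixed rule.

We will twice use the following *exposure for round $i\le L$*. The position of the true entry of $Y_i$ depends only on the cells and on the earlier tables. We may therefore expose every variable outside that entry and leave $\alpha_i$ uniform. This determines $\alpha_{<i}$, the positions of the first $i$ true entries, and the run of $T$ before time $\tau_i$.

We now bound three bad events.

*(a) The tree reads true entries out of order.* Use the exposure for round $i$. Before time $\tau_i$, the tree touches at most $2k$ entries of $Y_{i+1}$, and these entries are now fixed. One of them can be true only if its first index is $\alpha_i$. So the probability that $\tau_{i+1}<\tau_i$ for some $i\le L$ is at most $2kL2^{-p}$.

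*(b) The tree guesses a color.* Consider a node $\nu$ that reads from an entry of $Y_i$ with second index $y$. Let $Z(\nu)$ be the set of endpoints of the special edges unsettled at $\nu$. Call a visit to $\nu$ *lucky* if $y=\chi(\kappa_i)$ and one of the following holds:

- $i\le L$, and at least $\sqrt k$ edges of $I_i$ are unsettled at $\nu$;
- $i=L+1$, and at least $\sqrt k$ tests of $G(\alpha)$ with no endpoint in $Z(\nu)$ are unsettled at $\nu$.

Condition on reaching $\nu$ and on all the tables. If $i=L+1$, condition also on the cells of $Z(\nu)$. This last step fixes $\kappa_1,\dots,\kappa_L$, hence $\alpha$ and $G(\alpha)$, and it does not affect tests that avoid $Z(\nu)$. In both cases the remaining cells are uniform, so by Lemma 6 the visit is lucky with probability $O(k^{-5})$. A run visits at most $2k$ internal nodes, so a lucky visit occurs with probability $O(k^{-4})$.

*(c) The extracted moves repair a chain.* Define $D_{\gamma,0}=1$ and
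$$D_{\gamma,i}=1+\sum_{j\in\gamma,\ j\le i}\big(P_{j,\gamma}^{\alpha_{<j}}+\hat z_{j,\gamma}\big)(\alpha_j).$$
The bad event is that, for some $\gamma$ and $i\in\gamma$, we have $\tau_1<\dots<\tau_i<\infty$, $D_{\gamma,i-1}\ne0$, and $D_{\gamma,i}=0$.

The exposure for round $i$ determines whether the times are so ordered. If they are, it also determines $\hat z_1,\dots,\hat z_i$ and $D_{\gamma,i-1}$. Then $D_{\gamma,i}$ is a fixed polynomial in $\alpha_i$, of degree at most $t$, with constant term $D_{\gamma,i-1}$. When that term is nonzero, the polynomial has at most $t$ roots. The bad event therefore has probability at most $|\Gamma|Lt2^{-p}$.

Since $2^p\ge k^5$, the three events have total probability at most $k^{-2}$. Suppose that none occurs and that $T$ finds the output. We show that it has read many cells.

By (a), $\tau_1<\dots<\tau_{L+1}<\infty$. By (c), $D_{\gamma,L}\ne0$ for every $\gamma$, so $\hat z$ violates every equation in (1). A winning sequence of moves must then differ from $\hat z$ in more than $m$ groups, since otherwise the two would agree on a whole chain. In each round $i$ where they differ, the repeated encoding of the winning move is at distance at least $\frac N{8L}$ from $(w_e)_{e\in I_i}$. Thus
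$$\mathrm{dist}(w,W^+)\ge\frac{mN}{8L}=\frac N{16\ell}.\tag{6}$$

Let $Z_0$ consist of the endpoints of the edges of $I_i$ that were unsettled at time $\tau_i$, over all $i\le L$. By (b), $|Z_0|\le2L\sqrt k$. Let $\nu$ be the node visited at time $\tau_{L+1}$. Settled tests stay settled, so $Z(\nu)\subseteq Z_0$. By (b) again, at most $\Delta|Z_0|+\sqrt k$ tests of $G(\alpha)$ are unsettled at $\nu$. Add their endpoints to $Z_0$ to obtain a set $Z$ of size $O(L\sqrt k)$.

Let $K$ be the set of vertices that have been completely read at $\nu$. By Lemma 5 and the definition of $w$, the set $K\cup Z$ is a vertex cover containing $V(w)$. Also by Lemma 5, every vertex outside $Z$ has at most one unread cell. Using Lemma 4 and (6), the number of cells read is at least
$$
\begin{aligned}
(2^\Delta-1)(11N-|Z|)+|K|
&\ge 11N(2^\Delta-1)+|K\cup Z|-2^\Delta|Z|\\
&\ge\lambda N+\frac{\rho N}{16\ell}-O(L\sqrt k).
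\end{aligned}
$$

We have $L\ell\le t^3\le k^{1/8}$, so both the last term and the error term in (3) are $o(k/\ell)$. The number of cells read therefore exceeds $(1+\frac{\rho}{32\lambda\ell})k$. If $a\le\frac\rho{32\lambda}$, a tree of depth at most $(1+\frac a\ell)k$ can find the output only when a bad event occurs. $\square$

## A Vertex Covers

We use PCPs of proximity, also called assignment testers [3, 15]. The following is Dinur's version [14], with each constant-size constraint rewritten as a 3-CNF formula.

**Fact 4.** *There is a constant $\rho_0>0$ such that the following holds. Let $W\subseteq\mathbb F_2^r$ be a nonempty set recognized by a circuit of size $S\ge r$. There is a 3-CNF formula $\varphi(x,y)$ with $S^{O(1)}$ clauses such that every $x\in W$ extends to a satisfying assignment, and every assignment $(x,y)$ violates at least a $\rho_0\,\mathrm{dist}(x,W)/r$ fraction of the clauses.*

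We also use expanders. For some constant $D$, every finite set carries a multigraph of maximum degree at most $D$ in which each subset $U$ of at most half the vertices has at least $|U|$ outgoing edges. The reduction follows [20].

*Proof (of Lemma 4).* An affine subspace has a circuit of size $O(r^2)$, so Fact 4 gives a formula with at most $r^B$ clauses. Repeat literals so that each clause has exactly three. Repeat clauses as evenly as possible so that there are exactly $N$. This reduces the violated fraction by at most a factor of 2.

Create a *pair*, consisting of two adjacent vertices labeled 0 and 1, for each of the $3N$ occurrences of a variable. Create $N/r$ further pairs for each coordinate of $x$; these are the special edges. The pairs belonging to one variable form its *cloud*.

Place an expander on each cloud. For every expander edge, join vertex 0 of each of its two pairs to vertex 1 of the other. For every clause, add a triangle. Join each corner to the vertex that satisfies the corresponding literal, in the pair for that occurrence. The graph has $11N$ vertices and maximum degree at most $\Delta=D+3$.

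Given a satisfying assignment, take from each pair the vertex labeled by its variable's value. Take from each triangle two corners, omitting one whose literal is true. This is a vertex cover of size $6N$, which proves (1).

For (2), consider a cover of size $6N+b$ that contains $V(w)$. The $4N$ pairs and $N$ triangles partition the vertices, so exactly $b$ of them lie entirely in the cover. Call these *full*. Give special pair $e$ the value $w_e$, and give every other pair the label of one of its vertices in the cover.

Two pairs that are adjacent in an expander have the same value unless one of them is full. By expansion, at most $Db$ pairs disagree with the majority value of their cloud. Let $(x,y)$ be the assignment of majority values. A clause is satisfied by it unless its triangle is full, or one of its three pairs is full or disagrees with the majority. Thus at most $(D+1)b$ clauses are violated, and
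$$\mathrm{dist}(w,W^+)\le Db+\frac Nr\,\mathrm{dist}(x,W)\le\Big(D+\frac{2(D+1)}{\rho_0}\Big)b.\qquad\square$$

## B Proofs of Corollaries 1, 2, and 3

*Proof (of Corollary 1).* For (1), let $k=\lfloor\log s\rfloor$. Trees of depth $k$ have size at most $s$, and $s^g\le2^{2gk}$. Apply Theorem 1 with a constant factor $g'\ge\max\{4,2g\}$ that satisfies $\frac12-\frac1{g'}\ge\epsilon$. For (2), apply Theorem 2 with $\delta=k^{-c}$. $\square$

*Proof (of Corollary 2).* Run the reconstructor on a uniform $x$, and use one more query to compare its answer with $f(x)$. Under the first distribution in the proof of Theorem 1, they disagree with probability at most $\frac15$. Under the second, they disagree with probability at least $\frac12-\frac1g\ge\frac14$. Lemma 3(1) gives the bound. $\square$

*Proof (of Corollary 3).* The acceptance probability of a quantum algorithm with $Q$ queries is a polynomial of degree at most $2Q$ in the values of $f$ [2]. If $2Q\le q$, its expectation is the same under two $q$-equivalent distributions. Use this in place of Lemma 3(1) in Section 3. $\square$
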